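# Composite Trees without the Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The Composite Trees of DeSalvo and Mohri route each point to one of $l$ leaf classifiers. Their general definition does not require the routing to be done by a tree. We determine the statistical price of this freedom. Let each leaf be a conjunction of answers to $n$ binary questions, and require only that the leaves be exclusive and exhaustive. For all $2\le l\le 2^n$, we prove that the resulting classifiers with constant leaves have VC-dimension
$$\Theta\big(\min\{2^n,\ l(\log n+\log\log l\,\log\log n)\}\big).$$
They thus have the capacity of trees, $\Theta(l\log n)$, up to $l=2^{n^{O(1/\log\log n)}}$, and exceed it by an unbounded factor beyond that point. We derive a data-dependent learning bound for arbitrary leaf classifiers in which the cost of the routing is of optimal order. For threshold questions on real features, we prove the bound $O(l\log(ln))$, previously known for trees.

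## Introduction

A decision tree divides the input space into regions, each described by a conjunction of simple conditions. DeSalvo and Mohri (2016) place in each region a classifier taken from one of $p$ hypothesis sets. They first define their model through an abstract *leaf selector*, which merely assigns points to leaves, and only afterwards assume that the selector is a tree of node questions. Their main bound pays for the region of each leaf separately, so it cannot tell these two models apart. This suggests a question: *does a composite tree generalize because it is a tree, or only because its leaves form a partition?*

The two models differ in expressive power. Some partitions into $l$ conjunctions are not refined by any decision tree of size polynomial in $l$ (Filmus et al. 2024). Counting them is also a different matter. A tree is described by $l-1$ questions, or $O(l\log n)$ bits. A general partition need not have a root question, and each leaf may involve many conditions. The best bound we can extract from the literature is $O(l\log n+l\min\{l,n\})$ bits. It follows from Tarsi's lemma, by which at most $l-1$ questions occur (Aharoni and Linial 1986). We show that the right order is $l(\log n+\log\log l\,\log\log n)$ whenever this is at most $2^n$.

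Earlier generalization bounds concern trees (Golea et al. 1997; Mansour and McAllester 2000). In particular, Leboeuf, LeBlanc, and Marchand (2020) bound the VC-dimension of trees on $n$ real features by $O(l\log(ln))$, using a recursion on subtrees. Black et al. (2026) study label queries for disjoint boxes that need only cover the sample, and describe them by $\Theta(l^2)$ pairwise separators.

The closest combinatorial work is that of Alon, Balogh, and Potapov (2024), who estimate the total number of partitions of the hypercube into subcubes; see arXiv:2612.06977 and arXiv:2612.24354 for refinements. Their upper bounds scale with $2^n$ rather than with the number of parts. Their construction with parts of fixed dimension already implies that $O(\log n)$ bits per part cannot always suffice.

Our lower bound is related to the theorem of Korshunov and Kuznetsov that the shortest DNF of a random Boolean function has $\Theta(2^n/(\log n\log\log n))$ terms (see Pippenger 2003). We show that this order is attained, in expectation, with disjoint terms.

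The next two sections fix notation and define the model. The Learning Guarantees section states the main theorem, derives the learning bound, proves the upper and lower estimates, and then treats real features.

## Preliminaries

Let $S$ be an i.i.d. sample of size $m$ from a distribution over $\mathcal X\times\mathcal Y$, with $\mathcal Y=\{1,\dots,c\}$. A classifier is a function $f\colon\mathcal X\times\mathcal Y\to\{0,1\}$ with $\sum_y f(x,y)=1$. Its error is $R(f)=1-\mathbb E[f]$ and its empirical error is $\widehat R_S(f)=1-\widehat{\mathbb E}_S[f]$.

For a family $G$ of $[0,1]$-valued functions, let $\mathfrak R_m(G)=\mathbb E\sup_{g\in G}\frac1m\sum_i\sigma_ig(x_i,y_i)$ be its Rademacher complexity. With probability at least $1-\delta$, every $g\in G$ satisfies
$$\mathbb E[g]\ge\widehat{\mathbb E}_S[g]-2\mathfrak R_m(G)-\sqrt{\frac{\ln(1/\delta)}{2m}}\tag{1}$$
(Mohri, Rostamizadeh, and Talwalkar 2012, Chapter 3).

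We write $\log$ for the base-two logarithm. In asymptotic expressions and in the quantity $\Lambda$ below, each logarithm is replaced by $1$ when it is smaller than $1$. All implied constants are absolute.

A *$d$-cube* is a subset of $\{0,1\}^n$ obtained by fixing $n-d$ coordinates and leaving the others *free*. A *facet* of a cube is obtained by fixing one more coordinate. We use four standard facts.

* **(F1)** Let $A$ and $C$ be disjoint subcubes of a cube $B$, with $|A|=2^{-j}|B|$. Exactly $j$ facets of $B$ miss $A$, and one of them contains $C$. This holds because disjoint cubes fix some coordinate to opposite values.
* **(F2)** If $A_1,\dots,A_s\subseteq U$ each have at least $v$ points, then $\sum_j|A_i\cap A_j|\ge sv^2/|U|$ for some $i$. This is Cauchy–Schwarz applied to $\sum_i1_{A_i}$.
* **(F3)** For real $0<q\le T$, a set with at most $T$ elements has at most $(eT/q)^q$ subsets of size at most $q$. It has at most $(e(T+q)/q)^q$ multisets of size at most $q$.
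* **(F4)** The subgraph of the hypercube induced by a nonempty set $W$ has average degree at most $\log|W|$ (Hart 1976).

## Composite Partitions

Fix questions $q_1,\dots,q_n\colon\mathcal X\to\{0,1\}$ and write $q(x)\in\{0,1\}^n$ for the vector of answers. Fix also $p$ hypothesis sets. A *composite partition* with $l$ leaves consists of

* a partition of $\{0,1\}^n$ into cubes $C_1,\dots,C_l$, listed in a canonical order, which defines the selector $\mathsf s(x,k)=1_{q(x)\in C_k}$;
* for each leaf $k$, one of the $p$ hypothesis sets, $H_k$, and a classifier $h_k\in H_k$.

It computes $f(x,y)=\sum_{k=1}^l\mathsf s(x,k)h_k(x,y)$. We denote by $m_k^+$ the number of sample points that reach leaf $k$ and are classified correctly.

Every tree on these questions defines such a partition. The partition $\{000,\ 111,\ 01{*},\ 1{*}0,\ {*}01\}$ does not come from a tree, since no coordinate is fixed in all of its parts.

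Let $N(l,n)$ be the number of partitions of $\{0,1\}^n$ into at most $l$ cubes. Let $V(l,n)$ be the VC-dimension of the Boolean functions that are constant on the parts of some such partition.

It is essential that the cubes be exhaustive. A single cube together with a default leaf already shatters the $n$ unit vectors.

## Learning Guarantees

Throughout, let
$$\Lambda=\log n+\log\log l\,\log\log n .$$

**Theorem 1.** *For all $n\ge2$ and $2\le l\le2^n$,*
$$\log N(l,n)=O(l\Lambda)\qquad\text{and}\qquad V(l,n)=\Theta\big(\min\{2^n,l\Lambda\}\big).$$

Combined with Proposition 2 below, this gives the following guarantee. With probability at least $1-\delta$, every composite partition satisfies
$$R(f)\le\widehat R_S(f)+\sum_{k=1}^l\min\Big(2\mathfrak R_m(H_k),\frac{m_k^+}m\Big)+O\bigg(\sqrt{\frac{l(\Lambda+\log p)+\log\frac1\delta}{m}}\bigg).\tag{2}$$

The sum has the form found by DeSalvo and Mohri, but it involves only the leaf classifiers. The selector is paid for once, and the lengths of its conjunctions do not appear. Unlike their sum, however, the last term does not discount nearly empty leaves.

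For $l\le2^{n/2}$, trees have VC-dimension $\Theta(l\log n)$. Dropping the tree therefore costs only a constant factor when $\log\log l=O(\log n/\log\log n)$. At $l=2^{n/2}$, it multiplies the VC-dimension by $\Theta(\log\log n)$.

### Generalization bounds for composite partitions

We first reduce learning to counting. For each $l$, fix a family of selectors with $l$ leaves, and let $\Pi_l(m)$ be the largest number of ways in which its members assign $m$ points to leaves. For composite partitions, $\Pi_l(m)\le N(l,n)$. The treatment of a finite union below is standard; Lefakis, Zadorozhnyi, and Blanchard (2019) use it for regression trees.

**Proposition 2.** *With probability at least $1-\delta$, for all $l\ge1$ and all $f$ with $l$ leaves built on these selectors,*
$$R(f)\le\widehat R_S(f)+\sum_{k=1}^l\min\Big(2\mathfrak R_m(H_k),\frac{m_k^+}m\Big)+\sqrt{\frac{8\ln\Pi_l(m)}m}+\sqrt{\frac{l\ln(2p+2)+\ln\frac1\delta}{2m}}.$$

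*Proof.* Fix $l$, a set $\mathcal L$ of leaves and the sets $(H_k)_{k\in\mathcal L}$. Let $G$ consist of the functions $g=\sum_{k\in\mathcal L}\mathsf s(\cdot,k)h_k$.

For a fixed sample and selector, let $Y_{\mathsf s}$ be the supremum of $\frac1m\sum_i\sigma_ig(x_i,y_i)$ over the leaf classifiers. By Jensen's inequality, omitting points from a Rademacher sum cannot increase its expected supremum. Hence $\mathbb E_\sigma Y_{\mathsf s}$ is at most the sum over $k\in\mathcal L$ of the empirical complexities of $H_k$.

Changing one sign changes $Y_{\mathsf s}$ by at most $2/m$, so $Y_{\mathsf s}$ is sub-Gaussian with variance proxy $1/m$. The maximal inequality over at most $\Pi_l(m)$ selectors gives
$$\mathfrak R_m(G)\le\sum_{k\in\mathcal L}\mathfrak R_m(H_k)+\sqrt{2\ln\Pi_l(m)/m}.$$

For each $l$, apply (1) with failure probability $\delta(2p+2)^{-l}$ to each of the $(p+1)^l$ families $G$. Given $f$, take $\mathcal L=\{k:m_k^+/m>2\mathfrak R_m(H_k)\}$. The corresponding $g$ satisfies $\mathbb E[g]\le1-R(f)$ and $\widehat{\mathbb E}_S[g]=1-\widehat R_S(f)-\sum_{k\notin\mathcal L}m_k^+/m$. Substituting in (1) proves the claim. □

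### Counting partitions into cubes

We describe a partition one dimension at a time, starting from the largest parts. Fix $d$, and suppose that the family $\mathcal K$ of parts of dimension greater than $d$ is known. Let $U$ be the complement of their union, and put
$$M=|U|/2^d,\qquad\kappa=\lceil\log 4l\rceil .$$

A *layer* is the set of $d$-dimensional parts of a partition into at most $l$ cubes whose higher-dimensional parts are exactly $\mathcal K$. If $M<1$, the layer is empty. We therefore assume that $M\ge1$ and that a layer exists. Then $M\le l$, and each layer has at most $M$ members.

We will show that there are only $2^{O(M\Lambda)}$ layers. We first locate each member approximately, then enclose it in a slightly larger cube, and finally shrink the enclosing cubes.

Call two $d$-cubes *$a$-close* if they share at least $2^{d-a}$ points. The number of cubes $a$-close to a given one is
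$$\sum_{j\le a}\binom dj2^j\binom{n-d}j\le\sum_{j\le a}(n^2/2)^j\le n^{2a}.\tag{3}$$
A family $\mathcal Z$ *$a$-approximates* a family $P$ if every member of $P$ is $a$-close to some member of $\mathcal Z$. The first lemma adapts the method of Kleitman and Winston (1982) for counting independent sets.

**Lemma 1.** *Let $\beta\ge2$ and $a=\lceil2\log\beta\rceil$. Let $\mathcal A$ be a family of at most $M2^\beta$ $d$-cubes contained in $U$. There is a list of $2^{O(M)}$ subfamilies of $\mathcal A$, each of size $O(M\beta)$, such that every family $P\subseteq\mathcal A$ of pairwise disjoint cubes is $a$-approximated by one of them.*

*Proof.* Start with $\mathcal R=\mathcal A$ and $\mathcal Z=F=\emptyset$. While $|\mathcal R|>M$, take the first $Z\in\mathcal R$, in a fixed order, such that
$$\sum_{C\in\mathcal R}|C\cap Z|\ge2^d|\mathcal R|/M.$$
Such a cube exists by (F2). Perform the first applicable step below.

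1. If at least $|\mathcal R|/(2M)$ members of $\mathcal R$ are $a$-close to $Z$, delete them from $\mathcal R$ and add $Z$ to $\mathcal Z$.
2. If $Z\in P$, delete from $\mathcal R$ every cube meeting $Z$, and add $Z$ to both $\mathcal Z$ and $F$.
3. Otherwise, delete $Z$ from $\mathcal R$.

At the end, add the remaining members of $\mathcal R$ to $\mathcal Z$. Step 2 deletes no member of $P$ other than $Z$, so $\mathcal Z$ $a$-approximates $P$.

A step that deletes at least a fraction $\gamma$ of $\mathcal R$ can occur at most $1+\beta/\gamma$ times. Thus Step 1 occurs at most $1+2M\beta$ times.

When Step 1 does not apply, the cubes that are not $a$-close to $Z$ contribute at least $2^d|\mathcal R|/(2M)$ to the displayed sum. Each contributes at most $2^{d-a-1}$. Step 2 therefore deletes at least a fraction $2^a/M$ of $\mathcal R$. If it occurs at all, then $2^a\le M$ and
$$|F|\le1+M\beta2^{-a}\le2M\beta2^{-a}\le2M/\beta .$$
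In particular, $|\mathcal Z|=O(M\beta)$.

The final set $F$ determines the entire run, since a cube tested in Step 2 lies in $P$ exactly when it lies in $F$. By (F3), there are at most $(e\beta2^{\beta-1})^{2M/\beta}=2^{O(M)}$ possibilities for $F$. □

Next we show that a typical point of a layer has few neighbors in $U$ outside its own cube. For $x\in U$, let $D(x)$ be the set of coordinates whose flip keeps $x$ in $U$. If $x$ lies in a $d$-cube $C\subseteq U$, then $D(x)$ contains the free coordinates of $C$. Define
$$\operatorname{ex}(C)=2^{-d}\sum_{x\in C}\big(|D(x)|-d\big).$$

**Lemma 2.** *Every layer $P$ satisfies $\sum_{C\in P}\operatorname{ex}(C)\le3\kappa M$.*

*Proof.* We may assume that $P$ is nonempty. Extend it to a partition of $U$ into at most $l$ cubes of dimension at most $d$. Let $j=\max(0,d-\kappa)$, and let $W$ be the union of the parts of dimension at least $j$. Every point of $W$ has degree at least $j$ in $W$, and $|W|\le M2^d\le l2^d$. By (F4),
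$$\sum_{C\in P}\sum_{x\in C}(\deg_Wx-d)\le\sum_{x\in W}(\deg_Wx-j)\le|W|(\log|W|-j)\le2\kappa M2^d.$$
The set $U\setminus W$ has at most $l2^{d-\kappa}\le2^d$ points. A point outside a cube has at most one neighbor in it. Hence at most $M2^d$ edges join $U\setminus W$ to members of $P$. Adding the two contributions proves the lemma. □

An *$\alpha$-cover* of a layer $P$ is a sequence of $(d+\alpha)$-cubes $B_1,\dots,B_s$, with repetitions allowed, such that $P$ can be listed as $C_1,\dots,C_s$ with $C_i\subseteq B_i$. A $0$-cover determines the layer.

**Lemma 3.** *For some $\alpha_0=O(\log\log n)$, there is a list of $2^{O(M\Lambda)}$ sequences that contains an $\alpha_0$-cover of every layer.*

*Proof.* A cube is determined by any one of its points and its set of free coordinates. So $U$ contains at most $M2^n$ $d$-cubes. Apply Lemma 1 to them with $\beta=n$, obtaining an approximation radius $a_1=O(\log n)$.

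For each family on the resulting list, (3) shows that at most $M2^{O(\log^2n)}$ $d$-cubes in $U$ are $a_1$-close to its members. Apply Lemma 1 again to these cubes. Altogether we obtain $2^{O(M)}$ families $\mathcal Z$ of size $O(M\log^2n)$, and a radius $a=O(\log\log n)$, such that every layer is $a$-approximated by one of the families.

Fix a nonempty such $\mathcal Z$, and set $\alpha_0=\min(a,n-d)$. Call a $d$-cube $C\subseteq U$ *regular* if it is $a$-close to a member of $\mathcal Z$ and $\operatorname{ex}(C)\le3\kappa2^a$.

Draw a random cube $B$ as follows. Choose $Z\in\mathcal Z$ and then $x\in Z$ uniformly. Exactly $|D(x)|-d$ coordinates of $D(x)$ are fixed in $Z$. If there are any, sample $a$ of them uniformly with replacement and free them in $Z$. Enlarge the result arbitrarily to dimension $d+\alpha_0$.

Suppose that $C$ is regular and $a$-close to $Z$. The nonnegative quantity $|D(x)|-d$ has average at most $3\kappa4^a$ on $C\cap Z$. It is therefore at most $6\kappa4^a$ on at least half of $C\cap Z$. At most $a$ coordinates are free in $C$ and fixed in $Z$, and they all lie in $D(x)$ for $x\in C\cap Z$. If they are all sampled, then $B\supseteq C$. Thus
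$$\Pr[B\supseteq C]\ge\pi:=|\mathcal Z|^{-1}\,2^{-a-1}\,(6\kappa4^a)^{-a}.$$

There are $3^n$ cubes in total, and $3^ne^{-2n}<1$. Taking independent copies of $B$, we conclude that some family $\mathcal B$ of at most $\lceil2n/\pi\rceil$ cubes of dimension $d+\alpha_0$ contains a superset of every regular cube. Its size is at most
$$M\,2^{O(\log n+a\log\kappa+a^2)}=M\,2^{O(\Lambda)}.$$

Now let $P$ be a layer that $\mathcal Z$ $a$-approximates. By Lemma 2, at most $M2^{-a}$ of its members are not regular. By (3), they come from a known family of at most $|\mathcal Z|n^{2a}$ cubes. By (F3), they can be chosen in $2^{O(M2^{-a}a\log n)}\le n^{O(M)}$ ways. Add to $\mathcal B$ a canonical $(d+\alpha_0)$-cube containing each of them.

Some multiset of at most $M$ members of the enlarged family, listed in a fixed order, is then an $\alpha_0$-cover of $P$. By (F3), there are $2^{O(M\Lambda)}$ such multisets. □

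Naming the $\alpha_0$ missing conditions of each cube directly would cost $O(\log n\log\log n)$ bits per cube, which is too much unless $l$ is very large. Instead, we read most conditions off other cubes through (F1). This use of conflicts goes back to the conversion of certificates into decision trees (Blum and Impagliazzo 1987).

**Lemma 4.** *Let $\alpha\ge1$. Given $\mathcal K$ and an $\alpha$-cover of a layer, an $(\alpha-1)$-cover of that layer can be specified with*
$$O\big(M\log(\alpha\kappa)+\alpha^22^{-\alpha}M\log n\big)$$
*bits.*

*Proof.* Let $C_i\subseteq B_i$, for $i\le s\le M$, be as in the definition of a cover. We *settle* an index $i$ by specifying a facet of $B_i$ that contains $C_i$. Every choice not recorded below is made by a fixed rule known to the decoder.

First suppose that $|B_i\cap U|<|B_i|/2$. Then some member of $\mathcal K$ covers at least a fraction $1/(2l)\ge2^{-\kappa}$ of $B_i$. It misses $C_i$, so by (F1) we can settle $i$ by choosing among at most $\kappa$ facets. Do this for all such indices.

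Let $I$ be the set of indices not yet settled, and repeat the following step while $I\neq\emptyset$. By (F2), applied to the sets $B_j\cap U$, the decoder can find $i\in I$ with
$$\sum_{j\in I}\frac{|B_i\cap B_j|}{2^{d+\alpha}}\ge\frac{2^\alpha|I|}{4M}.$$
Let $J$ be the set of $j\in I$ with $|B_i\cap B_j|\ge2^{d+\alpha-\kappa}$; it contains $i$. The other indices contribute at most $|I|/(4l)\le2^\alpha|I|/(8M)$ to the sum. Therefore
$$|J|\ge2^\alpha|I|/(8M).$$

Call a facet of $B_i$ *popular* if it misses $B_j$ for at least $|J|/(2\alpha)$ indices $j\in J$. Each such $B_j$ misses at most $\kappa$ facets of $B_i$, so at most $2\alpha\kappa$ facets are popular. One bit records which of two cases holds.

*Case A: a popular facet contains $C_i$.* Record that facet among the popular ones. This settles $i$.

*Case B: none of the $\alpha$ facets containing $C_i$ is popular.* Record $C_i$ itself, using $O(\alpha\log n)$ bits. This settles $i$.

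In Case B, if $j\in J$ and $B_j$ misses $C_i$, then by (F1) it misses one of those $\alpha$ facets. Hence $B_j$ meets $C_i$ for at least half of the indices $j\in J$. For each such $j\ne i$, the cube $C_i\cap B_j$ is known, has size at least $2^{-\alpha-\kappa}|B_j|$, and misses $C_j$. By (F1), we settle $j$ by choosing among at most $\alpha+\kappa$ facets.

Each index is settled once. Apart from the cubes recorded in Case B, we therefore use $O(M\log(\alpha\kappa))$ bits.

Each occurrence of Case B settles at least a fraction $\gamma=2^\alpha/(16M)$ of $I$, and $\gamma\le1/2$ because $|J|\le|I|$. Initially $|I|\le M\le2^\alpha/\gamma$. Case B thus occurs at most $1+\alpha/\gamma$ times while $|I|>1/\gamma$, and at most $1/\gamma$ times afterwards. This makes $O(\alpha2^{-\alpha}M)$ occurrences, which gives the stated total. □

*Proof of the upper bounds in Theorem 1.* Start from Lemma 3 and apply Lemma 4 for $\alpha=\alpha_0,\dots,1$. Since $\sum_\alpha\alpha^22^{-\alpha}$ converges, the logarithm of the number of layers is
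$$O\big(M\Lambda+M\alpha_0\log(\alpha_0\kappa)+M\log n\big)=O(M\Lambda).$$

Now encode a partition by its layers for $d=n,\dots,0$. The value $M_d$ of $M$ at stage $d$ is determined by the earlier stages. Use no bits if $M_d<1$, and otherwise a code of fixed length $O(M_d\Lambda)$. Summing over the parts $C$ of the partition,
$$\sum_dM_d=\sum_C\ \sum_{d=\dim C}^n2^{\dim C-d}\le2l.$$
Hence $\log N(l,n)=O(l\Lambda)$. Finally, $V(l,n)\le\min\{2^n,\ l+\log N(l,n)\}$. □

### Lower bounds

The second term of $\Lambda$ comes from random functions.

**Proposition 3.** *Let $g\colon\{0,1\}^n\to\{0,1\}$ be uniformly random. The smallest partition into cubes on each of which $g$ is constant has expected size $O(2^n/(\log n\log\log n))$.*

The proof removes cubes in many small rounds, in the manner of Rödl (1985). Each round uses fresh coordinates, which keeps the remaining points exactly independent where needed.

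*Proof.* Assume that $n$ is large. Put $b=\lfloor\sqrt n\rfloor$, $L=\log b$ and $w=L\log L$, so that $w=\Theta(\log n\log\log n)$. Fix $b$ disjoint blocks of $b$ coordinates. We partition $A_1=g^{-1}(1)$; its complement is treated in the same way.

A *$t$-fiber* is a cube whose free coordinates form block $t$. Round $t$ obtains $A_{t+1}$ from $A_t$ by applying a translation-invariant random rule separately in each $t$-fiber. Consequently, every point lies in $A_t$ with the same probability $\rho_t\le1/2$. These events are independent within a $t$-fiber. Indeed, distinct points of that fiber lie in distinct cubes spanned by blocks $1,\dots,t-1$, and those cubes have evolved independently.

Stop when $\rho_t\le1/w$. Otherwise write $\rho=\rho_t$, and let $r=r_t$ be the largest integer such that
$$2^r\le\frac{w}{4\log(1/\rho)}.$$
Since $1\le\log(1/\rho)\le2\log L$, we have $L/16\le2^r\le w/4$. Hence $\frac12\log L\le r\le2\log L$, and $\rho^{-2^r/r}\le2^{w/(4r)}\le\sqrt b$. Convexity gives $2^j-1\le j2^r/r$ for $0\le j\le r$, so
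$$\rho^{1-2^j}\le b^{j/2}\qquad(0\le j\le r).\tag{4}$$

The rule is as follows. Mark each $r$-cube contained in a $t$-fiber independently with probability
$$\theta=2^{-r-2}\binom br^{-1}\rho^{1-2^r}.$$
By (4), $\theta\le(r/\sqrt b)^r\le1$. A cube is *live* if it is marked and contained in $A_t$. Every live cube that meets no other live cube is added to the partition and removed from $A_t$.

Condition on a cube $C$ being live. Its fiber contains $\binom rj2^{r-j}\binom{b-r}{r-j}$ $r$-cubes that meet $C$ in a $j$-cube. For $j<r$, each is live with conditional probability $\theta\rho^{2^r-2^j}$. Moreover,
$$\binom rj\binom{b-r}{r-j}\Big/\binom br\le\binom rj\Big(\frac rb\Big)^j\le\Big(\frac{r^2}b\Big)^j,$$
since the left side is the probability that a random $r$-subset of the block shares exactly $j$ elements with a fixed one. By (4), the expected number of other live cubes meeting $C$ is at most
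$$\frac14\sum_{j<r}\Big(\frac{r^2}b\Big)^j\rho^{1-2^j}\le\frac14\sum_{j\ge0}\Big(\frac{r^2}{\sqrt b}\Big)^j\le\frac12 .$$

A live cube is thus removed with conditional probability at least $1/2$. The removed cubes are disjoint, so
$$\rho_t-\rho_{t+1}\ge\frac12\binom br\theta\rho^{2^r}=2^{-r-3}\rho_t\ge\frac{\rho_t}{2w}.$$
The process therefore stops within $1+2w\ln w\le b$ rounds. Cover the remaining points by singletons. Since $2^{-r_t}\le8\log(1/\rho_t)/w$, the expected number of cubes used is at most
$$\frac{2^n}w+2^n\sum_t(\rho_t-\rho_{t+1})2^{-r_t}\le\frac{2^n}w\Big(1+8\int_0^1\log\frac1u\,du\Big)\le\frac{13\cdot2^n}w.\qquad\square$$

*Proof of the lower bound in Theorem 1.* We may assume that $n$ is large.

First let $l\le2^{n/2}$. Split on $\lfloor\log l\rfloor-1$ coordinates to obtain between $l/4$ and $l/2$ cubes. In each, choose $u=\lfloor\log(n/2)\rfloor$ points on which the remaining coordinates realize all $2^u$ labelings. One more split in each cube then realizes any labeling of all the chosen points. Hence
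$$V(l,n)=\Omega(l\log n)\qquad(l\le2^{n/2}),\tag{5}$$
and this is achieved by trees.

Next, by Proposition 3 and Markov's inequality, at least half of all functions on $\{0,1\}^\nu$ admit a partition of size at most $l_\nu$, for some $l_\nu=\Theta(2^\nu/(\log\nu\log\log\nu))$. By Sauer's lemma, a class of VC-dimension $v$ on $T$ points has at most $\sum_{i\le v}\binom Ti$ members. These functions therefore have VC-dimension at least $2^{\nu-1}$.

For $l$ above a constant, let $\nu\le n$ be the largest integer with $l_\nu\le l$. Then $\nu\ge\lfloor\log l\rfloor$, and ignoring the other $n-\nu$ coordinates shows that $V(l,n)\ge2^{\nu-1}$. Either $\nu=n$ or $l<l_{\nu+1}$. In both cases,
$$V(l,n)=\Omega\big(\min\{2^n,\ l\log\log l\,\log\log\log l\}\big).\tag{6}$$
For bounded $l$, (6) is trivial.

If $l>2^{n/2}$, then (6) is the desired bound. Otherwise, combine (5) and (6) with
$$\Lambda=O(\log n+\log\log l\,\log\log\log l).$$
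To verify this last estimate, note that $\Lambda=O(\log n)$ when $\log\log l\le\sqrt{\log n}$, and that $\log\log n\le2\log\log\log l$ in the opposite case. □

It follows that the term $\sqrt{l\Lambda/m}$ in (2) has optimal order whenever $l\Lambda\le\min\{m,2^n\}$. Take $\mathcal X=\{0,1\}^n$ with the coordinates as questions, $c=p=2$, and let each hypothesis set consist of one constant classifier. The sum in (2) then vanishes. Any algorithm, including empirical risk minimization, has excess error $\Omega(\sqrt{V(l,n)/m})$ with constant probability for some distribution (Mohri, Rostamizadeh, and Talwalkar 2012, Chapter 3). A term of smaller order in (2) would contradict this.

### Generalization bounds for threshold questions

Now let $\mathcal X=\mathbb R^n$, with each leaf a conjunction of threshold conditions on single features. A selector is then a partition of $\mathbb R^n$ into *boxes*, that is, products of intervals. Theorem 1 does not cover this case, because thresholds on the same feature are logically dependent. We use a different argument, which sweeps along one axis in the cheaper of its two directions.

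**Theorem 4.** *Partitions of $\mathbb R^n$ into $l$ boxes satisfy $\Pi_l(m)\le(3nml^4)^l$. With constant binary leaves, their VC-dimension is $O(l\log(ln))$.*

*Proof.* The feature values of $m$ points span a grid whose axes have $K\le nm$ values in total. Let $b_l$ be the maximum, over subsets $W$ of the grid, of the number of partitions of $W$ into exactly $l$ nonempty grid boxes. We show by induction that
$$b_l\le l!\,(3Kl^2)^{l-1}.\tag{7}$$
Clearly $b_1\le1$.

Consider a partition of $W$ into $l\ge2$ boxes, and choose an axis on which two of them have disjoint intervals. If the boxes are sorted into classes of sizes $e_1,e_2,\dots$, call $l!/\prod_je_j!$ the *weight* of that classification. Merging classes cannot increase the weight. Orient the axis so that the classification by right endpoints has weight at most that of the classification by left endpoints.

Let $t_1<\dots<t_s$ be the distinct left endpoints, with multiplicities $l_1,\dots,l_s$. Then $s\ge2$. Give each box as *label* the largest $j$ such that $t_j$ does not exceed its right endpoint. The labels merge classes of right endpoints, so their weight is at most $\mu=l!/\prod_jl_j!$.

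List the boxes by left endpoint, breaking ties by a fixed order on cross-sections. Record the following data.

1. The axis, its orientation and $t_2,\dots,t_s$. There are at most $2\binom K{s-1}$ choices, and $W$ then determines $t_1$.
2. The multiplicities $l_1,\dots,l_s$. There are at most $l^{s-1}$ choices.
3. The word formed by the labels. The label $s$ occurs, so there are at most $l^{s-1}$ vectors of letter counts. Each vector that can arise accounts for at most $\mu$ words.

We now recover the cross-sections of the boxes starting at $t_j$, for $j=1,\dots,s$ in turn. The cross-sections of the earlier boxes are known, and hence so are their places in the list and their labels. The labels tell us which of them reach $t_j$. Removing these from the slice of $W$ at $t_j$ leaves a known subset of the grid. The new boxes partition that subset, in one of at most $b_{l_j}$ ways.

The right endpoints need no further data. Put $t_{s+1}=\infty$, and consider a box with label $j$. Every box present at a position $t\in[t_j,t_{j+1})$ was already present at $t_j$. No other box can therefore occupy our box's cross-section in this range. Its right endpoint is the last such $t$ at which the slice of $W$ contains that cross-section.

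Each $l_j$ is smaller than $l$, so the induction hypothesis gives $\mu\prod_jb_{l_j}\le l!\,(3Kl^2)^{l-s}$. Consequently,
$$b_l\le l!\sum_{s\ge2}\frac{2(Kl^2)^{s-1}}{(s-1)!}(3Kl^2)^{l-s}\le2(e^{1/3}-1)\,l!\,(3Kl^2)^{l-1}.$$
Since $2(e^{1/3}-1)<1$, this proves (7).

A selector induces a partition of the grid into $j\le l$ nonempty boxes, whose leaves can be numbered in at most $l^j$ ways. Thus $\Pi_l(m)\le\sum_{j\le l}l^jb_j\le(3nml^4)^l$. If $m$ points are shattered, then $2^m\le(6nml^4)^l$, which implies $m=O(l\log(ln))$. □

By Proposition 2, the bound (2) holds for threshold questions with $\Lambda$ replaced by $\log(lmn)$. Every partition of $\{0,1\}^n$ into cubes extends to a partition of $\mathbb R^n$ into boxes. Theorem 1 therefore shows that the VC-dimension bound of Theorem 4 has the right order when $l$ is polynomial in $n$.

## Conclusion

For binary questions, we determined up to constants the capacity of leaf selectors that need only form a partition. It equals that of trees for every polynomial or quasi-polynomial number of leaves, although these selectors can be superpolynomially more succinct. The tree structure gives an unbounded statistical advantage only beyond $2^{n^{O(1/\log\log n)}}$ leaves.

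Two questions remain open. For real features and superpolynomially many leaves, our upper and lower bounds do not match. We also give no efficient algorithm for optimizing (2) over general partitions.
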